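\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\sN}{\mathsf N}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Open-loop equilibria under controlled volatility: a flatness condition
for global solvability, and a planar problem without equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
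\maketitle

\begin{abstract}
Alia introduced a system of integro-partial differential equations (IPDEs) whose
solutions give open-loop equilibria of time-inconsistent control problems, and
left its solvability open. We study it for smooth bounded coefficients, smooth
Lipschitz costs, uniformly elliptic controlled volatility, uncontrolled jumps and
a compact convex control set, assuming that the pointwise first-order condition is
well posed. Suppose that the control enters only one row of the volatility.
Alternatively, suppose that it acts on two coordinates, the others being exogenous,
that the inconsistency comes from the initial time alone, and that the volatility
satisfies a flatness condition. On every horizon we then construct a Lipschitz
strategy that generates every open-loop equilibrium. Under a convexity condition
it is an equilibrium and gives the unique classical solution of the IPDEs.
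Flatness cannot be dropped. We construct a planar problem whose solution becomes
singular in finite time and which, from one initial state, has no open-loop
equilibrium at all, although it has a smooth closed-loop equilibrium. With four
controlled rows, a singularity can form even for flat volatility.
\end{abstract}

\textbf{Key words}: time-inconsistency, open-loop equilibrium, controlled
volatility, integro-partial differential equations, De Giorgi--Nash estimate,
finite-time singularity.

\section{Introduction}

A control problem is time-inconsistent when the plan preferred by today's
controller is abandoned by tomorrow's. The usual causes are non-exponential
discounting and nonlinear functions of conditional expectations. Following Strotz
\cite{Strotz}, one treats the successive controllers as players in a game. In
continuous time this leads to two solution concepts. In a \emph{closed-loop}
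equilibrium \cite{EP,Yong,BKM}, later players react to the change of state caused
by a deviation. In an \emph{open-loop} equilibrium, introduced by Hu, Jin and Zhou
\cite{HJZ1,HJZ2}, they keep their control process.

For closed-loop equilibria, L\"u, Ma and Wang \cite{LMW} recently proved global
well-posedness in every dimension, with controlled volatility. They consider
smooth, uniformly elliptic problems whose costs depend on the initial time and
whose Hamiltonian has a unique, Lipschitz minimizer.

Much less is known in the open-loop setting. Equilibria are characterized by flows
of forward-backward SDEs \cite{HJZ1,HJZ2,Ham2}, which have been solved mainly in
linear-quadratic and other special models. Hamaguchi \cite{Ham1} solved general
flows on short horizons, when the forward coefficients do not involve the
martingale integrand of the backward equation. This excludes controlled
volatility. Alia \cite{Alia} replaced the flow by a deterministic system of IPDEs
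in a doubled state variable and proved a verification theorem. He left open the
existence of solutions, even in dimension one, their uniqueness, and the necessity
of his condition.

In this paper we study these questions for uniformly elliptic problems. The answer
depends on a property of the volatility that plays no part in the closed-loop
theory. We call $\sigma$ \emph{flat} if
\begin{equation}\label{flat}
\sigma_{u_j}\sigma_{u_k}^\top=\sigma_{u_k}\sigma_{u_j}^\top
\quad\text{for all control coordinates }u_j,u_k .
\end{equation}
This is automatic if $\sigma$ depends on a single control coordinate. Our standing
assumptions, (H1)--(H3) below, are smooth bounded coefficients, smooth Lipschitz
costs, ellipticity, uncontrolled jumps, a compact convex control set, and a
well-posed pointwise first-order condition. The results are as follows.

\begin{enumerate}
\item Suppose that only one row of $\sigma$ is controlled. The dimension, the
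drift and the nonlinear function of the conditional expectation are unrestricted.
On every horizon there is a Lipschitz strategy that generates every open-loop
equilibrium control. An equilibrium exists if and only if this strategy satisfies
Alia's minimum condition, and then his system has exactly one classical solution.
A convexity condition guarantees this (Theorem \ref{main}).
\item The same holds with two controlled coordinates and any number of exogenous
factors, if $\sigma$ is flat and the inconsistency comes from the initial time
alone.
\item Without flatness, statement 2 fails in the plane. There is a problem whose
classical solution breaks down in finite time, and which has no open-loop
equilibrium control from the singular point. Classical solutions can also break
down with four flat rows (Theorem \ref{neg}).
\end{enumerate}

Thus the open-loop analogue of the theorem of \cite{LMW} is false. The reason is
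that the open-loop adjoint field is not the gradient of a value function, so it
solves a system and not a scalar Bellman equation. Our main observation is that,
for two flat rows, its \emph{curl} solves a scalar equation in divergence form.
The De Giorgi--Nash theorem controls the curl, and the Evans--Krylov theorem then
controls the rest. Without flatness, a nonzero curl allows the equilibrium
covariance to be a prescribed function of the gradient of the adjoint field. We
choose this function so that a spiralling singularity forms.

Several tools come from earlier work. Differentiation in the initial time is used
in \cite{Ham2,LMW}. In one space dimension, differentiating a nondivergence
equation to obtain a divergence equation is classical, and Jackson \cite{Jackson}
solves one-dimensional systems with gradient-dependent diffusion. Our uniqueness
proof follows the four step scheme \cite{MPY}. Spiralling self-similar solutions,
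with coefficients read off from a chosen profile, were used by Mooney
\cite{M1,M2} for systems in divergence form; see \cite{Silvestre} for singular
solutions of scalar nondivergence equations. Lemma \ref{noise} adapts an idea of
Narasimhan and Ramanan \cite{NR}. The final obstruction to existence is an SDE
without a strong solution, as in Tsirelson's example \cite{Tsirelson}.

Section \ref{s2} collects notations and parabolic estimates, and Section \ref{s3}
formulates the problem. Section \ref{s4} proves the global estimates. Section
\ref{s5} connects the PDEs with the variational approach and proves the existence
and uniqueness theorem. Section \ref{s6} constructs the counterexamples, and
Section \ref{s7} gives two applications.

\section{Preliminaries}\label{s2}

\subsection{Notations}

The filtration $(\mathcal F_t)_{t\le T}$ is the augmented filtration of a
$d$-dimensional Brownian motion $W$ and an independent Poisson measure. The latter
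has a finite, possibly zero, intensity $\vartheta(de)$ on $E$, and $\tilde N$ is
its compensated version. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$,
$A:B=\operatorname{tr}(A^\top B)$ and $(Dv)_{ij}=\partial_jv_i$. The symmetric
$n\times n$ matrices form $\mathbb S^n$. For a closed convex set $U$, $\Pi_U$ is
the projection and $\cN_U(u)$ is the normal cone. The class $C_b^\infty$ consists
of the functions that are bounded together with all their derivatives.

Let $\cQ_S=[S,T]\times\R^n$, with the distance $|s-s'|^{1/2}+|z-z'|$. We denote
the supremum norm by $\|\cdot\|_0$ and the H\"older seminorm by
$[\,\cdot\,]_\alpha$, $0<\alpha\le1$. \emph{Lipschitz} refers to this distance.
For $\alpha<1$ put $\|v\|_\alpha=\|v\|_0+[v]_\alpha$ and
\[
\|v\|_{1+\alpha}=\|v\|_\alpha+\|Dv\|_\alpha,\qquad
\|v\|_{2+\alpha}=\|v\|_{1+\alpha}+\|v_s\|_\alpha+\|D^2v\|_\alpha .
\]
The last norm controls $[v]_1+[Dv]_1$. We also use the Morrey norm
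\[
\|h\|_*=\sup\ r^{-n-1-\alpha}\int_{\mathcal C_r\cap\cQ_S}|h|,
\]
where the supremum is over the cylinders $\mathcal C_r=(s,s+r^2)\times B_r(z)$
with $r\le1$.

\subsection{Parabolic estimates}

In this subsection all leading coefficients are bounded and uniformly elliptic,
and all constants are independent of $S\in[0,T)$. We use two classical results.

\begin{enumerate}
\item[(P1)] \emph{Schauder theory} \cite[Ch.~IV]{LSU}. If $A,h\in C^\alpha$ and
$v(T,\cdot)\in C_b^\infty$, then $v_s+A:D^2v=h$ has a unique solution in
$C^{2+\alpha}(\cQ_S)$, with norm bounded in terms of these data. By the usual
perturbation argument, $v$ may be a vector, and one may add terms of order at most
one with $C^\alpha$ coefficients, including bounded linear operators on
$C^\alpha$ that act at fixed time, such as the jump terms below.
\item[(P2)] \emph{The Evans--Krylov--Safonov estimate} \cite{Safonov,Wang}.
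Suppose that $\sup_u\|A^u\|_\alpha<\infty$ and that $V\in C^{2+\alpha}(\cQ_S)$
solves $V_s+\inf_u\{A^u:D^2V+h^u\}=0$. If $\alpha$ is small in terms of $n$ and
the ellipticity constants, then on $[S,T-\delta]\times\R^n$ we have
$\|V\|_{2+\alpha}\le C_\delta(\|V\|_0+\sup_u\|h^u\|_\alpha)$. The norms on the
right are taken over $\cQ_S$.
\end{enumerate}

The next two lemmas are also standard. We record them in the form needed here.

\begin{lemma}\label{morrey}
If $A$ is Lipschitz and $v\in C^{2+\alpha}(\cQ_S)$ solves $v_s+A:D^2v=h$, then
$\|v\|_{1+\alpha}\le C(\|h\|_*+\|v(T,\cdot)\|_{C^2})$.
\end{lemma}

\begin{proof}
After subtracting $v(T,\cdot)$, the function $v$ is the integral of $-h$ against
the fundamental solution. Let $k$ be this kernel or its gradient, and let $r$ be
the distance to the pole. The Gaussian bounds \cite[\S IV.13]{LSU} give
$|k|\le Cr^{-n-1}e^{-r}$. A displacement of size $\epsilon\le\min(1,r/2)$ changes
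$k$ by at most $C\epsilon r^{-n-2}e^{-r}$. Hence the shell $r\approx2^{-j}\le1$
contributes at most $C\|h\|_*\min(2^{-j\alpha},\epsilon2^{j(1-\alpha)})$ to the
increments of $v$ and $Dv$, and the region $r\ge1$ at most $C\epsilon\|h\|_*$.
Summing gives the H\"older bounds. The supremum bounds follow in the same way.
\end{proof}

\begin{lemma}\label{dgn}
Let $\omega$ and $D\omega$ be bounded and continuous on $\cQ_S$, and suppose that
\[
\omega_s+\dv(BD\omega)+b\cdot D\omega=\dv h
\]
in distributions. Here $B,b,h$ are bounded and measurable, and $B$ need not be
symmetric. If $\alpha$ is small, then for every $\delta>0$,
\[
\|D\omega\|_*\le C_\delta\Big(\|\omega\|_0+\|h\|_0+\sup_{s\ge T-\delta}|D\omega|\Big).
\]
The threshold for $\alpha$ and the constant depend on $B,b$ only through their
bounds and the ellipticity constant.
\end{lemma}

\begin{proof}
Let $K$ be the expression in parentheses. The De Giorgi--Nash theorem
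\cite[\S III.10]{LSU} gives $[\omega]_\alpha\le C_\delta K$ for $s\le T-\delta/4$.
On a small cylinder $\mathcal C_{2r}$ in that region, apply Caccioppoli's
inequality to $\omega$ minus one of its values. It gives
$\int_{\mathcal C_r}|D\omega|^2\le CK^2r^{n+2\alpha}$. Now use the Cauchy--Schwarz
inequality. Small cylinders near $T$ are controlled by the last term of $K$, and
large cylinders are covered by small ones.
\end{proof}

\section{Formulation of the problem}\label{s3}

A control is a predictable process $u$ with values in $U\subset\R^l$. The state
in $\R^n$ and the cost are
\begin{align*}
dX_s&=\mu(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s
+\int_Ec(s,X_{s-},e)\,\tilde N(ds,de),\\
\mathbf J(t,X_t;u)&=\E_t\Big[\int_t^Tf(t,s,X_s,u_s)\,ds+F(t,X_T)\Big]
+G\big(t,X_t,\E_t[\Psi(X_T)]\big).
\end{align*}
Here $\Psi$ takes values in $\R^m$, and $f$ is defined for all $t,s\in[0,T]$. We
write $G_{\bar x}$ for the gradient of $G$ in its last argument, $\sigma^i$ for
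the $i$-th row of $\sigma$, and $a=\sigma\sigma^\top$.

\begin{enumerate}
\item[\textbf{(H1)}] $U$ is compact and convex with nonempty interior. The maps
$\mu,\sigma$ and $c(\cdot,\cdot,e)$ are in $C_b^\infty$, uniformly in $e$. The maps
$f,F,\Psi,G$ are smooth, and $f_x,f_u,F_x,D\Psi,G_{\bar x}\in C_b^\infty$.
\item[\textbf{(H2)}] $a\ge\kappa I$ for some $\kappa>0$.
\end{enumerate}

\begin{definition}
A control $u$, with state $X$ started at $X_0=x_0$, is an \emph{open-loop
equilibrium control} if the following holds for every $t<T$ and every
$\mathcal F_t$-measurable $U$-valued $v$. Let $u^\varepsilon$ equal $v$ on
$(t,t+\varepsilon]$ and $u$ elsewhere. Then, along every sequence
$\varepsilon\downarrow0$,
\[
\liminf\ \varepsilon^{-1}\{\mathbf J(t,X_t;u^\varepsilon)-\mathbf J(t,X_t;u)\}\ge0
\quad\text{a.s.}
\]
\end{definition}

We now recall Alia's system. Suppressing $(s,u,e)$ in the coefficients, the
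generator of two states driven by the same control and the same noise is
\begin{align*}
\mathcal A^u\theta={}&\theta_x\cdot\mu(x)+\theta_z\cdot\mu(z)
+\tfrac12a(x):\theta_{xx}+\tfrac12a(z):\theta_{zz}+\sigma(x):\theta_{xz}\sigma(z)\\
&+\int_E\{\theta(x+c(x),z+c(z))-\theta-\theta_x\cdot c(x)-\theta_z\cdot c(z)\}\,
\vartheta(de).
\end{align*}
For a strategy $\varphi:\cQ_S\to U$, consider the equations in $(s,x,z)$
\begin{equation}\label{ipde}
\left\{\begin{aligned}
&\theta^t_s+\mathcal A^{\varphi(s,z)}\theta^t+f(t,s,x,\varphi(s,z))=0,
&&\theta^t(T,x,z)=F(t,x),\\
&g^i_s+\mathcal A^{\varphi(s,z)}g^i=0,&&g^i(T,x,z)=\Psi_i(x).
\end{aligned}\right.
\end{equation}
Put $\Gamma=G_{\bar x}(s,z,g(s,z,z))$ and, at the point $(s,z,z)$,
\[
\bar p=\theta^s_x+\sum_i\Gamma_ig^i_x,\qquad
\bar P=\theta^s_{xx}+\sum_i\Gamma_ig^i_{xx},\qquad
\bar M=\bar P+\theta^s_{xz}+\sum_i\Gamma_ig^i_{xz}.
\]
Let $\hat\sigma=\sigma(s,z,\varphi(s,z))$. Up to terms independent of $u$, the
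$\cH$-function of \cite{Alia} on the diagonal is
\begin{equation}\label{H}
\cH(s,z,u)=\bar p\cdot\mu+\sigma:\bar M\hat\sigma
+\tfrac12(\sigma-\hat\sigma):\bar P(\sigma-\hat\sigma)+f(s,s,z,u),
\end{equation}
with $\mu,\sigma$ evaluated at $(s,z,u)$. The system is closed by the condition
\begin{equation}\label{min}
\varphi(s,z)\in\arg\min_{u\in U}\cH(s,z,u)\quad\text{on }\cQ_S .
\end{equation}

\begin{definition}
A \emph{classical solution} of \eqref{ipde} on $[S,T]$ is a triple
$(\varphi,\theta,g)$ satisfying \eqref{ipde} with the following regularity. The
strategy $\varphi$ is continuous, and its closed-loop SDE has a unique strong
solution $\hat X$ from every initial pair. The functions $\theta^t,g^i$ are of
class $C^{1,2,2}$, with bounded first and second spatial derivatives.
\end{definition}

We use the following result from
\cite[Proposition 4.1 and the proof of Theorem 4.3]{Alia}. For a classical
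solution of \eqref{ipde}, start $\hat X$ at $(s,z)$, and start $X$ at $(s,x)$ with
the control $\hat u=\varphi(\cdot,\hat X_-)$. Then
\begin{equation}\label{FK}
\theta^t(s,x,z)=\E\Big[\int_s^Tf(t,r,X_r,\hat u_r)\,dr+F(t,X_T)\Big],
\qquad g(s,x,z)=\E[\Psi(X_T)].
\end{equation}
Moreover, the spike variations of $\hat u$ satisfy
\begin{equation}\label{ver}
\lim_{\varepsilon\downarrow0}\varepsilon^{-1}
\{\mathbf J(t,\hat X_t;\hat u^\varepsilon)-\mathbf J(t,\hat X_t;\hat u)\}
=\cH(t,\hat X_t,v)-\cH(t,\hat X_t,\varphi(t,\hat X_t)).
\end{equation}
In particular, \eqref{min} implies that $\hat u$ is an equilibrium.

The gradient of $\cH(s,z,\cdot)$ at $\varphi(s,z)$ is
$\Phi(s,z,\bar p,\bar M,\varphi(s,z))$, where
\[
\Phi_k(s,z,p,M,u)=\mu_{u_k}\cdot p+M:\sigma_{u_k}\sigma^\top+f_{u_k}(s,s,z,u),
\qquad p\in\R^n,\ M\in\R^{n\times n}.
\]
The first-order condition $0\in\Phi+\cN_U(u)$ always has a solution, by Brouwer's
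theorem applied to $u\mapsto\Pi_U(u-\Phi)$. We assume that it is well posed. This
plays the role of the assumption on the minimizer in \cite{Yong,LMW}.

\begin{enumerate}
\item[\textbf{(H3)}] There are a $U$-valued map $\psi(s,z,p,M)$ and constants
$C_K$ such that, for $u\in U$ and $|p|+|M|\le K$,
\[
|u-\psi(s,z,p,M)|\le C_K\operatorname{dist}\big(0,\Phi(s,z,p,M,u)+\cN_U(u)\big).
\]
\end{enumerate}

Thus $\psi$ is the only solution of the first-order condition. Taking for $u$ the
value of $\psi$ at another point shows that $\psi$ is Lipschitz when $(p,M)$ is
bounded. Assumption (H3) holds, for instance, if $\Phi$ is strongly monotone in
$u$, uniformly in the other variables.

The positive results need one of two structure conditions.

\begin{enumerate}
\item[\textbf{(S1)}] The rows $\sigma^j$, $j\ge2$, do not depend on $u$.
\item[\textbf{(S2)}] $n\ge2$, $G=0$, $\sigma$ is flat, and for $j\ge3$ the
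coefficients $\mu_j,\sigma^j,c_j$ do not depend on $(x_1,x_2,u)$.
\end{enumerate}

Condition (S1) is vacuous for $n=1$. For $n=2$, condition (S2) says only that
$G=0$ and \eqref{flat} holds. The last assumption is used only to pass from the
first-order condition to \eqref{min}.

\begin{enumerate}
\item[\textbf{(H4)}] The maps $\mu,\sigma$ are affine in $u$, and
$f(s,s,z,u)-\frac\Lambda2|\sigma(s,z,u)|^2$ is convex in $u$. Here $\Lambda\ge0$ is
such that, for every Lipschitz strategy, the block of $\bar P$ indexed by the
controlled rows of $\sigma$ is at least $-\Lambda I$.
\end{enumerate}

\begin{remark}\label{Lambda}
The control in \eqref{FK} does not depend on $x$. Hence such a $\Lambda$ always
exists. It depends only on $T$, $\vartheta(E)$, $\|G_{\bar x}\|_0$ and bounds for
the first two $x$-derivatives of the data. Let $x'$ denote the coordinates whose
rows are controlled. One can take $\Lambda=0$ if $\mu,\sigma,c$ do not depend on
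$x'$, $f$ and $F$ are convex in $x'$, and $\Psi$ is affine in $x'$.
\end{remark}

\section{PDEs on the diagonal and global estimates}\label{s4}

Assume (H1)--(H3). The operator $\mathcal A^u$ is degenerate. However, $\bar p$
and $\bar M$ can be computed from a nondegenerate system in $n$ variables. Define
\begin{align*}
L^uv&=\tfrac12a:D^2v+\mu\cdot Dv+\int_E\{v(z+c)-v(z)-c\cdot Dv\}\,\vartheta(de),\\
(\mathcal M^uv)_j&=L^uv_j+\mu_{x_j}\cdot v+\sigma_{x_j}:Dv\,\sigma
+\int_Ec_{x_j}\cdot\{v(z+c)-v(z)\}\,\vartheta(de)
\end{align*}
for scalar and vector functions $v$, respectively. For a strategy
$\varphi\in C^\alpha(\cQ_S)$, use (P1) to solve
\begin{equation}\label{diag}
\left\{\begin{aligned}
&p^t_s+\mathcal M^\varphi p^t+f_x(t,s,z,\varphi)=0,&&p^t(T,\cdot)=F_x(t,\cdot),\\
&q^i_s+\mathcal M^\varphi q^i=0,&&q^i(T,\cdot)=D\Psi_i,\\
&\gamma_s+L^\varphi\gamma=0,&&\gamma(T,\cdot)=\Psi .
\end{aligned}\right.
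\end{equation}
The functions $p^t$, $q^i$, $\gamma-\Psi$ and the $t$-derivatives of $p^t$ are
bounded in $C^{2+\alpha}$ in terms of $[\varphi]_\alpha$. Put
$\pi(s,z)=p^s(s,z)$, $\Gamma=G_{\bar x}(s,z,\gamma)$ and
\begin{equation}\label{T}
\bar p=\pi+\sum_i\Gamma_iq^i,\qquad\bar M=D\pi+\sum_i\Gamma_iDq^i,\qquad
\mathcal T\varphi=\psi(s,z,\bar p,\bar M).
\end{equation}
Then $[\mathcal T\varphi]_1$ is bounded in terms of $[\varphi]_\alpha$. We call
$\varphi$ \emph{critical} on $[S,T]$ if $\mathcal T\varphi=\varphi$. A critical
strategy is Lipschitz. The next lemma shows that \eqref{T} agrees with the
notation of Section \ref{s3}.

\begin{lemma}\label{lift}
For every Lipschitz strategy, \eqref{ipde} has a classical solution. It satisfies
$\theta^t_x(s,z,z)=p^t(s,z)$, $g^i_x(s,z,z)=q^i(s,z)$ and $g(s,z,z)=\gamma(s,z)$,
and $\cH$ is continuous.
\end{lemma}

\begin{proof}
It suffices to treat $\theta=\theta^t$. Fix $u_0\in U$. Subtracting
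$F(t,x)+\int_s^Tf(t,r,x,u_0)\,dr$ reduces the problem to zero terminal data and a
running cost in $C_b^\infty$. Mollify $\varphi$ without increasing its Lipschitz
constant. The function \eqref{FK} is then smooth and solves Kolmogorov's equation
\eqref{ipde}; see \cite[Chs.~3--4]{Kunita}.

Differentiating the flow in $x$ never differentiates $\varphi$, and one
differentiation in $z$ produces only $D\varphi$. So $D_x^j\theta$ and
$D_x^jD_z\theta$ are bounded for every $j$, uniformly in the mollification. For
fixed $x$, the function $v=D_x^j\theta(\cdot,x,\cdot)$ solves
\[
v_s+\tfrac12a(s,z,\varphi):D_z^2v=h_j .
\]
The source $h_j$ is affine in $D_x^i\theta$, $D_x^iD_z\theta$ $(i\le j+2)$ and the
values of $D_x^i\theta$ after a jump, with bounded Lipschitz coefficients. Lemma
\ref{morrey} bounds $\|v\|_{1+\alpha}$ for every $j$, uniformly in $x$. This bounds
$\|h_j\|_\alpha$, and (P1) bounds $\|v\|_{2+\alpha}$. The Arzel\`a--Ascoli theorem
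removes the mollification. The same estimates apply after differentiation in $t$,
so $\cH$ is continuous. Finally, differentiating \eqref{ipde} in $x$ and
restricting to $x=z$ gives the first two equations of \eqref{diag}. Restricting
the equation of $g$ gives the third.
\end{proof}

\begin{proposition}\label{global}
Under (H1)--(H3) and either (S1) or (S2), there is a critical strategy on $[0,T]$.
\end{proposition}

\begin{proof}
Fix $\alpha$ small enough for the applications of (P2) and Lemma \ref{dgn} below.
This choice depends only on the data.

\emph{Step 1: continuation.} Let $\varphi$ be critical on $[S,T]$, with
$[\varphi]_\alpha\le K$. We allow $S=T$, in which case the terminal data determine
$\varphi$. Consider the strategies $\varphi'$ on $\cQ_{S-\delta}$ that extend
$\varphi$ and satisfy $[\varphi']_\alpha\le K+1$. They form a convex set, compact
for locally uniform convergence. On this set $\mathcal T$ is continuous, by
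compactness and uniqueness in \eqref{diag}. We also have
$\mathcal T\varphi'=\varphi$ on $\cQ_S$ and $[\mathcal T\varphi']_1\le C(K)$. So
$\mathcal T\varphi'(s,z)-\varphi(s\vee S,z)$ has supremum at most $C(K)\sqrt\delta$
and Lipschitz constant at most $2C(K)$. Its $\alpha$-seminorm is at most $1$ if
$\delta\le\delta(K)$. The Schauder--Tychonoff theorem then gives a critical
extension to $[S-\delta,T]$.

Fix in this way a critical strategy on an interval $[T-2\delta_0,T]$. It remains
to bound $[\varphi]_\alpha$ for its critical extensions to $[S,T]$, uniformly in
$S$. The constants below do not depend on the extension. On $\cQ_{T-2\delta_0}$ all
$C^{2+\alpha}$ norms are already bounded.

\emph{Step 2: supremum bounds.} Let $k(s)=\sup_z|p^t(s,z)|^2$. By (H2),
\[
(\partial_s+\tfrac12a:D^2)|p^t|^2\ge\kappa|Dp^t|^2-C|p^t|(1+|Dp^t|+\sqrt k)
\ge-C(1+k).
\]
The maximum principle and Gronwall's lemma bound $p^t$. The same argument bounds
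$\partial_tp^t$, $q^i$ and $\gamma-\Psi$. In particular, the right side of
\begin{equation}\label{pi}
\pi_s+\mathcal M^\varphi\pi=\partial_tp^t|_{t=s}-f_x(s,s,z,\varphi)
\end{equation}
is bounded.

\emph{Step 3: the case} (S1). Let $v$ range over the scalar components of $\pi$,
$q^i$ and $\gamma-\Psi$, and put $\sN=1+\max_v\|Dv\|_0$. For $i,j\ge2$ define
\[
B^{11}=\tfrac12a^{11},\qquad B^{1j}=a^{1j},\qquad B^{j1}=0,\qquad
B^{ij}=\tfrac12a^{ij},
\]
evaluated at $u=\varphi$. Then $B+B^\top=a$, and $v_s+B:D^2v=h$ with
$|h|\le C\sN$. The entries $B^{ij}$ with $i,j\ge2$ are smooth and do not involve
$\varphi$. Therefore $\omega=\partial_1v$ satisfies
\[
\omega_s+\dv(BD\omega)=\partial_1h+\sum_{i,j\ge2}
\{\partial_1(\partial_iB^{ij}\,\partial_jv)-\partial_i(\partial_1B^{ij}\,\partial_jv)\}.
\]
Lemma \ref{dgn} gives $\|D\omega\|_*\le C\sN$. We also have
\[
\Big|v_s+\partial_1^2v+\sum_{i,j\ge2}B^{ij}\partial_{ij}v\Big|\le C(\sN+|D\omega|),
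\]
so Lemma \ref{morrey} gives $\|v\|_{1+\alpha}\le C\sN$. The interpolation
inequality $\|Dv\|_0\le\epsilon[Dv]_\alpha+C_\epsilon\|v\|_0$ and Step 2 now yield
$\sN\le C$. By \eqref{T}, $[\varphi]_\alpha\le C$.

\emph{Step 4: the curl, in the case} (S2). Now $\bar p=\pi$ and $\bar M=D\pi$.
Both $\Phi$ and the first two components of $\mathcal M^\varphi\pi$ involve only
$\pi'=(\pi_1,\pi_2)$. Put $\sN=1+\|D\pi'\|_0$.

Flatness says that the one-form $\sum_k(\sigma^1_{u_k}\cdot\sigma^2)\,du_k$ is
closed on $U$. Let $B^{12}(s,z,u)$ be its integral from a fixed $u_0$ to $u$. For
$k\le2$ and $i,j\ge3$ set
\[
B^{21}=a^{12}-B^{12},\quad B^{kk}=\tfrac12a^{kk},\quad B^{kj}=a^{kj},\quad
B^{jk}=0,\quad B^{ij}=\tfrac12a^{ij}.
\]
Then $B\in C_b^\infty$, $B+B^\top=a$ and $B_{u_k}=\sigma_{u_k}\sigma^\top$. Hence
$\Phi(s,z,\pi,D\pi,\cdot)$ is the $u$-gradient of
\begin{equation}\label{pot}
\sum_{k\le2}\sum_{j\le n}B^{kj}(s,z,u)\,\partial_j\pi_k+\ell(s,z,u),
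\end{equation}
where $\ell=\mu_1\pi_1+\mu_2\pi_2+f(s,s,z,u)-f(s,s,z,u_0)$. Every minimizer of
\eqref{pot} over $U$ satisfies the first-order condition. By (H3), the only
minimizer is $\varphi(s,z)$. Let $H(s,z)$ be the minimum. From now on $B$ is
evaluated at $u=\varphi$ unless $u$ is displayed. The envelope theorem gives
$DH\in C^\alpha$ and
\[
|H|\le C\sN,\qquad
\partial_iH=\sum_{k\le2}\sum_jB^{kj}\partial_{ij}\pi_k+O(\sN).
\]

Let $\omega=\partial_1\pi_2-\partial_2\pi_1$ and
$L'=\sum_{i,j\ge3}B^{ij}\partial_{ij}$. The coefficients of $L'$ are smooth and
independent of $(z_1,z_2,\varphi)$. By \eqref{pi},
$\partial_s\pi_i+B:D^2\pi_i=O(\sN)$ for $i=1,2$. Comparing with the formula for
$\partial_iH$, we get
\begin{equation}\label{two}
\begin{aligned}
\partial_s\pi_1+L'\pi_1+\partial_1H-\sum_jB^{2j}\partial_j\omega&=h_1,\\
\partial_s\pi_2+L'\pi_2+\partial_2H+\sum_jB^{1j}\partial_j\omega&=h_2,
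\end{aligned}
\end{equation}
with $|h_i|\le C\sN$. Taking the curl eliminates $H$:
\[
\omega_s+\dv(BD\omega)-\sum_{i,j\ge3}\partial_iB^{ij}\,\partial_j\omega
=\partial_1h_2-\partial_2h_1 .
\]
Lemma \ref{dgn} gives $\|D\omega\|_*\le C\sN$.

\emph{Step 5: the gradient part, in the case} (S2). Put
$L_0=\partial_1^2+\partial_2^2+L'$. Define $V$ and $\rho=(\rho_1,\rho_2)$ by
\begin{equation}\label{V}
V_s+L_0V+H-\partial_1\pi_1-\partial_2\pi_2=0,\qquad V(T,\cdot)=0,\qquad
\rho_i=\pi_i-\partial_iV .
\end{equation}
The operator $L_0$ commutes with $\partial_1$ and $\partial_2$, so
$\rho\in C^{2+\alpha}$. The expression
$(\partial_1^2+\partial_2^2)\pi_i-\partial_i(\partial_1\pi_1+\partial_2\pi_2)$
equals $-\partial_2\omega$ for $i=1$ and $\partial_1\omega$ for $i=2$. Hence
\eqref{two} and \eqref{V} give
\[
|\partial_s\rho+L_0\rho|\le C(\sN+|D\omega|).
\]
By Lemma \ref{morrey}, $\|\rho\|_{1+\alpha}+\|V\|_{1+\alpha}\le C\sN$. In
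particular, $\|\pi'\|_\alpha\le C\sN$. Substituting $\pi_i=\partial_iV+\rho_i$
into \eqref{pot} and \eqref{V} produces the Bellman equation
\[
V_s+\min_{u\in U}\Big\{\tfrac12a(u):D^2V
+\sum_{k\le2}\sum_jB^{kj}(u)\partial_j\rho_k
-\partial_1\rho_1-\partial_2\rho_2+\ell(u)\Big\}=0 .
\]
Its free term has $C^\alpha$ norm at most $C\sN$, uniformly in $u$. By (P2),
$\|D^2V\|_\alpha\le C\sN$ for $s\le T-\delta_0$. Together with the bound near $T$,
this gives $\|\pi'\|_{1+\alpha}\le C\sN$ on $\cQ_S$. Interpolation yields
$\sN\le C$ as before, and therefore $[\varphi]_\alpha\le C$.
\end{proof}

\section{Connection with the variational approach and uniqueness}\label{s5}

We next compare a critical strategy with an arbitrary equilibrium control, which
need not be Markovian. No structure condition is needed for this.

\begin{proposition}\label{uniq}
Assume (H1)--(H3), and let $\varphi$ be critical on $[S,T]$. Every open-loop
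equilibrium control $u$, with state $X$, satisfies $u_s=\varphi(s,X_s)$ almost
everywhere on $[S,T]\times\Omega$. The strategy of any classical solution of
\eqref{ipde}, \eqref{min} on $[0,T]$ equals $\varphi$ on $\cQ_S$.
\end{proposition}

\begin{proof}
Let $\mathbb H^t=\mu\cdot Y+\sigma:Z+\int_Ec\cdot R\,d\vartheta+f(t,s,x,u)$. Along
$(X,u)$, solve on $[0,T]$ the linear BSDE (see \cite{TL})
\[
dY^t=-\mathbb H^t_x\,ds+Z^t\,dW+\int_ER^t\,\tilde N(ds,de),\qquad
Y^t_T=F_x(t,X_T).
\]
Define $(Y^{(i)},Z^{(i)},R^{(i)})$ in the same way, with $f=0$ and terminal value
$D\Psi_i(X_T)$. All the $Y$'s are bounded. For each of these solutions,
$\E_r\int_r^T(|Z|^2+\|R\|_{L^2(\vartheta)}^2)\,ds\le C$ for all $r$.

The triple $(Y^t,Z^t,R^t)$ is continuously differentiable in $t$ in
$L^2(ds\times d\mathbb P)$. As in \cite{Ham2}, we take the version that belongs to
$H^1(0,T)$ as a function of $t$, so that its value at $t=s$ is defined. Put
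$K_s=\E_s[\Psi(X_T)]$ and
\[
\tilde Y^t=Y^t+\sum_iG_{\bar x_i}(t,X_t,K_t)\,Y^{(i)}\quad\text{on }[t,T],
\]
and define $\tilde Z^t,\tilde R^t$ likewise. Let $\eta^t_s$ be $\mathbb H^t_u$
evaluated at $(s,X_s,u_s,\tilde Y^t_s,\tilde Z^t_s)$, and let
$\zeta^t_s=1+|\tilde Z^t_s|+\|\tilde R^t_s\|_{L^2(\vartheta)}$.

\emph{Step 1: the first-order condition.} Let $\Delta$ be the change of state
caused by a spike variation. Standard SDE estimates give
\[
\E_t\sup_s|\Delta_s|^4\le C\varepsilon^2d_\varepsilon^2,\qquad
d_\varepsilon=\Big(\frac1\varepsilon\E_t\int_t^{t+\varepsilon}|v-u_s|^4ds\Big)^{1/2}.
\]
Apply It\^o's formula to $\tilde Y^t\cdot\Delta$. Up to an error
$O(\E_t|\Delta_T|^2)$, the change of cost is
\[
\E_t\int_t^T\{\mathbb H^t(X+\Delta,u^\varepsilon)-\mathbb H^t(X,u)
-\mathbb H^t_x(X,u)\cdot\Delta\}\,ds,
\]
with adjoint variables $(\tilde Y^t,\tilde Z^t,\tilde R^t)$. The integrand is
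$\eta^t\cdot(u^\varepsilon-u)+O(\zeta^t(|\Delta|^2+|u^\varepsilon-u|^2))$. By the
Cauchy--Schwarz inequality, the change of cost divided by $\varepsilon$ is at most
\[
\frac1\varepsilon\E_t\int_t^{t+\varepsilon}
\{\eta^t_s\cdot(v-u_s)+C\zeta^t_s|v-u_s|^2\}\,ds+Cd_\varepsilon .
\]
Regard $u$ and the adjoint processes as square-integrable functions of $s$ with
values in $L^2(\Omega)$, using the $H^1$ norm in the parameter. If $t$ is a
Lebesgue point of these functions, the last display converges in probability. The
equilibrium property then gives
\[
\eta^t_t\cdot(v-u_t)+C\zeta^t_t|v-u_t|^2\ge0\quad\text{a.s.}
\]
Take $v=u_t+\lambda(v_0-u_t)$, with $v_0$ in a countable dense subset of $U$, and
let $\lambda\downarrow0$. We obtain $0\in\eta^s_s+\cN_U(u_s)$ almost everywhere.

\emph{Step 2: comparison.} On $[S,T]$ put $\epsilon_s=|u_s-\varphi(s,X_s)|$ and
\[
\delta Y^t_s=Y^t_s-p^t(s,X_s),\qquad
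\delta Z^t_s=Z^t_s-Dp^t(s,X_s)\,\sigma(s,X_s,u_s).
\]
By It\^o's formula, these differences and the corresponding jump difference solve
a linear BSDE with bounded coefficients and zero terminal value. Its source is
$(p^t_s+\mathcal M^{u_s}p^t)(s,X_s)+f_x(t,s,X_s,u_s)$, which is $O(\epsilon_s)$ by
\eqref{diag}. The same is true of their $t$-derivatives, of the differences
$\delta Y^{(i)},\delta Z^{(i)}$ formed with $q^i$, and of
$\delta K_s=K_s-\gamma(s,X_s)$. Set
\[
\mathcal E_s=\sup_t(|\delta Y^t_s|+|\delta Z^t_s|)
+\sum_i(|\delta Y^{(i)}_s|+|\delta Z^{(i)}_s|)+|\delta K_s| .
\]
The weighted energy estimate for BSDEs and the embedding
$H^1(0,T)\subset C[0,T]$ give, for all large $\lambda$,
\[
\E\int_S^Te^{\lambda s}\mathcal E_s^2\,ds
\le\frac C\lambda\,\E\int_S^Te^{\lambda s}\epsilon_s^2\,ds .
\]
On the other hand, $|\eta^s_s-\Phi(s,X_s,\bar p,\bar M,u_s)|\le C\mathcal E_s$. So
Step 1 and (H3) give $\epsilon_s\le C\mathcal E_s$. Taking $\lambda$ large shows
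that $\epsilon=0$.

Finally, let $\varphi'$ be the strategy of a classical solution of \eqref{ipde},
\eqref{min}. It generates an equilibrium by \eqref{ver}, so
$\varphi'(s,X_s)=\varphi(s,X_s)$ almost everywhere. For $s>S$ the law of $X_s$ has
full support. Indeed, conditionally on the absence of jumps, $X$ is a uniformly
elliptic diffusion with Lipschitz coefficients on $[S,s]$. Continuity gives
$\varphi'=\varphi$ on $\cQ_S$.
\end{proof}

\subsection{Existence and uniqueness theorem}

\begin{theorem}\label{main}
Let (H1)--(H3) and either (S1) or (S2) hold, and let $T>0$ be arbitrary. Then
\eqref{ipde} has a classical solution $(\hat\varphi,\hat\theta,\hat g)$ on $[0,T]$,
with $\hat\varphi$ Lipschitz and critical, that has the following properties.
\begin{enumerate}
\item[(a)] For every initial state, every open-loop equilibrium control equals
$\hat\varphi(\cdot,\hat X_-)$ almost everywhere.
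\item[(b)] The following are equivalent: an equilibrium control exists for some
initial state; one exists for every initial state; $\hat\varphi$ satisfies
\eqref{min}; the system \eqref{ipde}, \eqref{min} has a classical solution on
$[0,T]$. In that case $(\hat\varphi,\hat\theta,\hat g)$ is its only classical
solution.
\item[(c)] Under (H4) the statements in (b) hold. Thus the system has exactly one
classical solution, and every initial state has exactly one open-loop equilibrium
control.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{global} and Lemma \ref{lift} give the triple. Part (a) follows
from Proposition \ref{uniq} and pathwise uniqueness for the closed-loop SDE.

Suppose that an equilibrium exists for some initial state. By (a) and \eqref{ver},
for each $t\in(0,T)$ the minimum condition holds almost surely at $(t,\hat X_t)$.
Since $\hat X_t$ has full support and $\cH$ is continuous, \eqref{min} holds
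everywhere. The triple is then a classical solution of the full system. Any such
solution gives an equilibrium for every initial state, by \eqref{ver}. Its
strategy is $\hat\varphi$ by Proposition \ref{uniq}, and \eqref{FK} determines the
other components. This proves (b).

Under (H4), the function \eqref{H} is convex in $u$. The first-order condition
therefore implies \eqref{min}.
\end{proof}

\begin{remark}\label{range}
In the case (S1), the proof uses (H3) only at the values $(\bar p,\bar M)$ that
\eqref{T} produces from H\"older strategies.
\end{remark}

\section{Singularities and nonexistence of equilibria}\label{s6}

\begin{theorem}\label{neg}
There are two problems satisfying (H1)--(H3), with $T=1$, no jumps, $\mu=F=G=0$,
$\sigma=\sigma(u)$ and $f\in C_b^\infty$. The first has $n=2$. The second has $n=4$
and flat $\sigma$. They have the following properties.
\begin{enumerate}
\item[(i)] In both, \eqref{ipde}, \eqref{min} has a classical solution on $[S,1]$
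for every $S>0$.
\item[(ii)] In both, it has no classical solution on $[0,1]$.
\item[(iii)] In the first, there is no open-loop equilibrium control for $x_0=0$.
\end{enumerate}
\end{theorem}

The examples do not satisfy (H4). By (i), however, the minimum condition holds at
all positive times, so what fails is the regularity of the critical strategy.

\subsection{A spiralling solution}

\begin{lemma}\label{spiral}
There are a smooth, bounded, uniformly elliptic map
$\mathbf a:\R^{2\times2}\to\mathbb S^2$ and a map $w:[0,\infty)\times\R^2\to\R^2$,
smooth off the origin, such that
\begin{equation}\label{ql}
w_s+\tfrac12\mathbf a(Dw):D^2w=0
\end{equation}
off the origin, and the following hold.
\begin{enumerate}
\item[(a)] $Dw$ is bounded, $|D^2w|\le C(s+|z|^2)^{-1/2}$, and $Dw(s,0)$ has no
limit as $s\downarrow0$.
\item[(b)] $\mathbf a(Dw)$ is a Lipschitz function of $y=z/\sqrt s$, equal to $I$
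for $|y|\le1$.
\item[(c)] Let $h$ be a smooth even matrix-valued function with compact support
in $\{|y|^2>1/2\}$. Then $h(z/\sqrt s)=\tilde h(Dw(s,z))$ for a smooth $\tilde h$
with $\sup|\tilde h|\le2\sup|h|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the profile equation.} Identify $\R^2$ with $\mathbb C$ and put
$\xi=|z|^2/s$. For $\beta>0$ and a complex function $\nu$, set
\[
w=z\,s^{-i\beta}\,\mathsf m(\xi),\qquad
\mathsf m(\xi)=\exp\Big(i\beta\int_0^\xi\nu(r)\frac{dr}r\Big).
\]
Take a coefficient matrix equal to
$\left(\begin{smallmatrix}\tau&b\\b&\tau\end{smallmatrix}\right)$ in the polar
frame, where $\tau,b$ are real functions of $\xi$. Equation \eqref{ql} becomes
\[
2\tau\xi\,\mathsf m''+(4\tau+2ib-\xi)\,\mathsf m'=i\beta\,\mathsf m .
\]
Since $\xi\mathsf m'=i\beta\nu\mathsf m$, this is
\begin{equation}\label{prof}
2\tau\,(1+\xi\nu'/\nu+i\beta\nu)+2ib=\xi\,(1+1/\nu).
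\end{equation}
We choose $\nu$ and let \eqref{prof} define $\tau$ and $b$.

For $\tau=1$ and $b=0$, a solution is Kummer's function
$\mathsf m={}_1F_1(i\beta;2;\xi/2)$. It corresponds to
\[
\nu^{\rm K}_\beta=\frac\xi4\,
\frac{{}_1F_1(1+i\beta;3;\xi/2)}{{}_1F_1(i\beta;2;\xi/2)},\qquad
\nu^{\rm K}_0=\frac{2(e^{\xi/2}-1)}\xi-1 .
\]
Choose $\nu_0=\varrho e^{i\phi}$, with smooth $\varrho,\phi$, and numbers
$2<\xi_1<\xi_*<\xi_2$ such that:
\begin{itemize}
\item $\varrho=\nu_0^{\rm K}$ on $[0,2]$, and $\varrho=1+1/\xi$ for large $\xi$;
\item $\varrho'>0$ on $[0,\xi_*)$, $\varrho'<0$ on $(\xi_*,\infty)$, and
$(\xi\varrho)'>0$ on $(0,\infty)$;
\item $\phi=0$ on $[0,\xi_1]$, $\phi(\xi_*)=\pi/2$, and $\phi=\pi$ on
$[\xi_2,\infty)$;
\item $5\le\varrho\le6$, $|\xi\varrho'/\varrho|\le1/4$ and $0\le\xi\phi'\le1/10$
on $[\xi_1,\xi_2]$.
\end{itemize}
This is possible if $\xi_*/\xi_1$ and $\xi_2/\xi_*$ are large. Shortly after
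$\xi_2$ one lets $\xi(\varrho-1)$ decrease to $1$ with slope greater than $-1/2$.
Let $\nu=\nu_0+\chi_1(\nu^{\rm K}_\beta-\nu^{\rm K}_0)$, where the cutoff $\chi_1$
equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

\emph{Step 2: ellipticity.} For $\xi\le1$ we have $\tau=1$ and $b=0$. For large
$\xi$, \eqref{prof} gives $\tau=1/2$ and $b=\beta(1+1/\xi)/2$. At $\beta=0$ it
gives
\[
\tau=\frac{\xi(1+\varrho^{-1}\cos\phi)}{2(1+\xi\varrho'/\varrho)}>0,\qquad
\frac{|b|}\tau\le\xi\phi'
+\Big(1+\frac{\xi\varrho'}\varrho\Big)\frac{\sin\phi}{\varrho+\cos\phi}
\le\frac1{10}+\frac5{16}.
\]
On $[1,\infty]$, the functions $\tau$ and $b$ depend smoothly on $(\beta,1/\xi)$.
The coefficient matrix is therefore uniformly elliptic for small $\beta$.

For large $\xi$, $w$ is a constant multiple of $z|z|^{-2i\beta}e^{i\beta s/|z|^2}$.
So it is smooth up to $s=0$ away from $z=0$. We also have
$w(\lambda^2s,\lambda z)=\lambda^{1-2i\beta}w(s,z)$ and
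\begin{equation}\label{Dw}
\partial_zw=s^{-i\beta}\mathsf m\,(1+i\beta\nu),\qquad
\partial_{\bar z}w=\frac z{\bar z}\,s^{-i\beta}\mathsf m\;i\beta\nu .
\end{equation}
In particular $\partial_zw(s,0)=s^{-i\beta}$. This proves (a).

\emph{Step 3: $Dw$ determines $\xi$.} By \eqref{Dw},
\[
\mathsf c_\beta=\beta^{-1}\big(-\log|\partial_zw|,\
|\partial_{\bar z}w/\partial_zw|\big)
\]
depends only on $\xi$. It is a smooth curve on $[0,\infty]$, with coordinate
$1/\xi$ at infinity. As $\beta\to0$, it converges in $C^1$ to
\[
\mathsf c_0=(\mathsf I,\varrho),\qquad
\mathsf I(\xi)=\im\nu_0(\xi)+\int_0^\xi\im\nu_0(r)\frac{dr}r .
\]
We claim that $\mathsf c_0$ is an embedding. We have
\[
\xi\,\mathsf I'=\varrho\,\{(1+\xi\varrho'/\varrho)\sin\phi+\xi\phi'\cos\phi\}.
\]
Choose $\xi_3$ with $\phi(\xi_3)=3\pi/4$. Then $\mathsf I'\ge0$ on $[0,\xi_*]$ and
$\mathsf I'>0$ on $[\xi_*,\xi_3]$. Since $\log(\xi_3/\xi_*)\ge10\pi/4$ and
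$\im\nu_0\ge0$, we have, for $\xi\ge\xi_3$,
\[
\mathsf I(\xi)-\mathsf I(\xi_*)\ge\frac5{\sqrt2}\cdot\frac{10\pi}4-6>0 .
\]
Thus $\mathsf I$ separates the two monotone branches of $\varrho$, and
$\mathsf c_0$ is injective. It is an immersion because the derivative of $\varrho$
vanishes only at $\xi_*$, where $\mathsf I'>0$. This proves the claim. Fix $\beta$
so small that $\mathsf c_\beta$ is also an embedding.

It follows that $1/(1+\xi)$ is a continuous function of $Dw$ on the closure of the
range of $Dw$, which is compact. It extends smoothly near every point with
$\xi>0$. By \eqref{Dw}, so does $z/\bar z$. The coefficient matrix, and each $h$ in
(c), is a smooth function of $(1/(1+\xi),z/\bar z)$ that is constant for
$\xi\le1/2$. Each is therefore locally a smooth function of $Dw$. A partition of
unity gives $\mathbf a$ and $\tilde h$, equal to $I$ and $0$ respectively outside a
small neighbourhood of that compact set.
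\end{proof}

\subsection{Two realization lemmas}

The first lemma shows that the skew part of $\sigma_{u_k}\sigma^\top$ can be
prescribed independently of the covariance.

\begin{lemma}\label{noise}
Let $n\ge2$ and let $U_0$ be compact and convex. Let $a(u)\in\mathbb S^n$, skew
matrices $\Theta_k(u)$, and a matrix $\sigma^\flat(u)$ with $n$ rows be smooth on
$U_0$, with $a-\sigma^\flat\sigma^{\flat\top}\ge\kappa I$. Then there is a smooth
$\sigma=(\sigma^\flat,\ \epsilon e_1u^\top,\ \sigma^0,\ \sigma^{\rm c})$ such that
\[
\sigma\sigma^\top=a,\qquad\sigma_{u_k}\sigma^\top=\tfrac12a_{u_k}+\Theta_k,\qquad
|\sigma(u)-\sigma(u')|\ge\epsilon|u-u'| .
\]
Here $\epsilon>0$ depends only on $\kappa$ and $U_0$, and
$\sigma^0=(a-\sigma^\flat\sigma^{\flat\top}-\epsilon^2|u|^2e_1e_1^\top
-\epsilon I)^{1/2}$. The matrix $\sigma^{\rm c}$ consists of blocks of two
columns, each a multiple of a rotation in a coordinate plane.
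\end{lemma}

\begin{proof}
Choose $\epsilon$ so small that $\sigma^0$ is smooth. It remains to find
$\sigma^{\rm c}$ with $\sigma^{\rm c}\sigma^{{\rm c}\top}=\epsilon I$ for which the
skew matrices $\sigma^{\rm c}_{u_k}\sigma^{{\rm c}\top}$ take prescribed values.
Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Fix $k$ and a
coordinate plane, and let $h(u)J$ be the value required in that plane. Place there
the two blocks
\[
\sqrt{r\pm h(u)/(2\lambda)}\;e^{\pm\lambda u_kJ},
\]
where $r>0$ is constant and $\lambda$ is large. Together they contribute $2rI_2$
to the covariance, $hJ$ to $\sigma_{u_k}\sigma^\top$, and zero to
$\sigma_{u_j}\sigma^\top$ for $j\ne k$. Do this for every $k$ and every plane, with
$r$ chosen so that the total covariance is $\epsilon I$.
\end{proof}

We write $\Theta=\sum_k\Theta_k\,du_k$. Then $\sigma$ is flat exactly when $\Theta$
is closed. The second lemma uses the dependence of the cost on $t$ to make a given
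field the adjoint field.

\begin{lemma}\label{cost}
Let $\sigma$ be as in Lemma \ref{noise}, and let $f_0$ be smooth and convex on
$U_0$. Suppose that $\Phi_k=M:\sigma_{u_k}\sigma^\top+\partial_{u_k}f_0$ satisfies
(H3), with solution $\psi_0(M)$. Let $\pi(s,z_1,z_2)\in\R^n$ have bounded gradient
and compact support in $[0,1/2)\times\R^2$, and put $\hat u=\psi_0(D\pi)$. Suppose
that $\pi$ and $\hat u$ are smooth off the origin of $[0,1]\times\R^2$, that
$\hat u(s,0)$ has no limit as $s\downarrow0$, and that
\[
\mathcal L\pi:=\pi_s+\tfrac12a(\hat u):D^2\pi=0\quad\text{near the origin.}
\]
Then one can add control variables that do not enter $\sigma$, and choose
$f\in C_b^\infty$, so that (H1)--(H3) and statements (i), (ii) of Theorem
\ref{neg} hold. For every $S>0$ there is a critical strategy on $[S,1]$ whose
$U_0$-component is $\hat u$.
\end{lemma}

\begin{proof}
The functions $r=\mathcal L\pi$ and $\mathcal Lr$ vanish near the origin, so they
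belong to $C_b^\infty$. Let $\eta(x)=(\cos x_j,\sin x_j)_{j\le n}$, so that
$D\eta^\top D\eta=I$. Add a control $u'$ in a closed ball of $\R^{2n}$ containing
the range of $\eta$, and set
\[
f(t,s,x,u,u')=f_0(u)+\frac\lambda2|u'-\eta(x)|^2
+(t-s)\,(D\eta\,\mathcal Lr)(s,x)\cdot(u'-\eta(x)).
\]
The last term vanishes for $t=s$. So (H3) holds, with $\psi=(\psi_0(M),\eta(z))$.

Let $\hat\varphi=(\hat u,\eta)$. Along this strategy $f_x=-(t-s)\mathcal Lr$. The
field $p^t=\pi+(t-s)r$ vanishes at $s=1$ and satisfies
$\mathcal Lp^t=(t-s)\mathcal Lr$. Hence it solves \eqref{diag}, and $p^s=\pi$. Thus
$\hat\varphi$ is critical on $[S,1]$ for every $S>0$.

We check \eqref{min}. The dynamics do not depend on $x$, so \eqref{FK} gives
$\bar P\ge(\lambda-C)(1-s)I$, with $C$ independent of $\lambda$. For $s\ge1/2$ we
have $\bar M=0$, and $\hat u$ minimizes $f_0$. Then \eqref{H} gives \eqref{min} as
soon as $\lambda\ge C$. For $s\le1/2$, the first-order condition and the
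boundedness of $D\pi$ give
\[
\cH(s,z,u,u')-\cH(s,z,\hat\varphi)\ge
-C|u-\hat u|^2+\tfrac14(\lambda-C)\epsilon^2|u-\hat u|^2 .
\]
This is nonnegative for large $\lambda$. With Lemma \ref{lift}, this proves (i).

By Proposition \ref{uniq}, the strategy of a classical solution on $[0,1]$ would
equal $\hat\varphi$ for $s>0$. It could not be continuous at the origin. This
proves (ii).
\end{proof}

\subsection{Construction of the two problems}

Fix a compact convex set $\cK$ of positive definite $2\times2$ matrices whose
interior contains $I$ and the closure of the range of $\mathbf a$. Fix a cutoff
$\chi$, compactly supported in $[0,1/2)\times\R^2$ and equal to $1$ on
$[0,r_0^2]\times B_{r_0}$.

\paragraph{The flat problem, $n=4$.}
Let $\pi=(0,\chi w)$. The control is $u=(A,v)$, where $A\in\cK$ and $v$ lies in a
ball of $\R^{2\times2}$ containing the range of $D(\chi w)$. Apply Lemma
\ref{noise} with $\sigma^\flat=0$ and
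\[
a=\begin{pmatrix}A&0\\0&I\end{pmatrix},\qquad
\Theta=\lambda_0\begin{pmatrix}0&dv^\top\\-dv&0\end{pmatrix}.
\]
The form $\Theta$ is closed, so $\sigma$ is flat. Let
$f_0=\frac12|A-\mathbf a(v)|^2+\frac{\lambda_0}2|v|^2$, which is uniformly convex
on the control set for large $\lambda_0$. The map $\Phi$ is $\nabla f_0$ plus a
term independent of $u$, so (H3) holds. At $M=D\pi$, the first-order condition is
solved by $v=D(\chi w)$ and $A=\mathbf a(v)$. By \eqref{ql}, Lemma \ref{cost}
applies.

\paragraph{The planar problem.}
For $M\in\R^{2\times2}$ write $\omega(M)=M:J=M_{21}-M_{12}$, and let $\cW=I-\cK$.
Choose $\omega_0$ with $\omega(Dw+\omega_0J)\ge1$, and put
\[
\pi=\delta\,\chi\,(w+\omega_0Jz).
\]
For small $\delta$, the pair $(\omega(D\pi),\frac12\sym D\pi)$ stays in a compact
subset of $(-1,1)\times\inter\cW$. On $[0,r_0^2]\times B_{r_0}$ it stays in a
compact subset of $(0,1)\times\inter\cW$, and $Dw$ is an affine function of it.
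Interpolating with a cutoff, we obtain a smooth map
$\mathbf A:\R\times\mathbb S^2\to\mathbb S^2$ and a compact set
$\mathcal D\subset(0,1)\times\inter\cW$ such that
\begin{gather}
\mathbf A(v_0,Q)=I-Q\ \text{ outside }\mathcal D,\qquad
\mathbf A(\mathcal D)\subset\inter\cK,\nonumber\\
\mathbf A\big(\omega(D\pi),\tfrac12\sym D\pi\big)=\mathbf a(Dw)
\ \text{ on }[0,r_0^2]\times B_{r_0}.\label{A}
\end{gather}

The control is $u=(v_0,A,v)\in[-1,1]\times\cK\times\mathcal B$, where $\mathcal B$
is a large closed ball of $\mathbb S^2$ centred at $0$. Write $Q=v-2(A-I)$ and set
\begin{gather*}
a=A,\qquad
\Theta=J\,\big\{-dv_0+v_0^{-1}\big(I-Q-\mathbf A(v_0,Q)\big):dv\big\},\\
f_0=\tfrac12v_0^2+|A-I|^2-v:(A-I)+\tfrac12|v|^2 .
\end{gather*}
The form $\Theta$ is smooth and $f_0$ is uniformly convex. The matrix
$\sigma^\flat$ does not affect $\Phi$ and will be chosen in the next subsection.
With $\omega=\omega(M)$, we have
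\[
\Phi_{v_0}=v_0-\omega,\qquad\Phi_A=\tfrac12\sym M-Q,\qquad
\Phi_v=A-I+Q+\frac\omega{v_0}\big(I-Q-\mathbf A(v_0,Q)\big).
\]
We claim that (H3) holds, with $\psi_0(M)$ given by
\begin{equation}\label{psi0}
\hat v_0=\Pi_{[-1,1]}\,\omega,\qquad\hat Q=\Pi_\cW(\tfrac12\sym M),\qquad
\hat A=\mathbf A(\hat v_0,\hat Q),\qquad\hat v=\hat Q+2(\hat A-I).
\end{equation}

Let $M$ be bounded, and suppose that $\Phi+\cN_{U_0}(u)$ contains a vector of norm
$\varepsilon$. Since the control set is bounded, we may assume that $\varepsilon$
is small. The first component gives $|v_0-\hat v_0|\le\varepsilon$. Hence
\[
\Phi_v=A-\mathbf A(\hat v_0,Q)+O(\varepsilon).
\]
On $\partial\mathcal B$ we have $\Phi_v=v-(A-I)$, whose outward component is at
least $1$. So $v$ is an interior point, and
$A=\mathbf A(\hat v_0,Q)+O(\varepsilon)$. There are two cases.
\begin{itemize}
\item If $(\hat v_0,Q)\in\mathcal D$, then $A\in\inter\cK$. The $A$-component gives
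$Q=\frac12\sym M+O(\varepsilon)$. Also $Q\in\cW$.
\item Otherwise $I-A=Q+O(\varepsilon)$. The $A$-component then says that
$I-A=\Pi_\cW(\frac12\sym M+O(\varepsilon))$.
\end{itemize}
In both cases $Q=\hat Q+O(\varepsilon)$. It follows that
$|u-\psi_0(M)|\le C\varepsilon$, as claimed.

The projections in \eqref{psi0} are inactive at $M=D\pi$. So
$\hat u=\psi_0(D\pi)$ is smooth off the origin and determines $D\pi$. By \eqref{A}
and \eqref{ql}, $\mathcal L\pi=0$ near the origin. Lemma \ref{cost} applies. This
proves (i) and (ii) of Theorem \ref{neg} for both problems.

\subsection{Nonexistence of an equilibrium}

We choose $\sigma^\flat$ in the planar problem so that the common noise pulls
nearby trajectories apart.

\emph{Step 1: the choice of $\sigma^\flat$.} Let $\phi_0$ be a smooth function on
$\R^2$, equal to $-|y|^2$ for $|y|\le1$ and to $\log|y|$ for $|y|\ge2$. Choose
$r_1\ge2$ such that
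\begin{equation}\label{phi0}
\tfrac12A:D^2\phi_0-\tfrac12y\cdot D\phi_0\le-\tfrac14
\end{equation}
for $|y|\ge r_1$ and all $A\in\cK$. This inequality also holds for $|y|\le1$ and
$A=I$. Let $\chi_0$ be a radial cutoff, compactly supported in $\{|y|^2>1/2\}$ and
equal to $1$ for $1\le|y|\le r_1$.

Let $k_1,k_2,k_3$ be unit vectors at mutual angles $2\pi/3$. For a frequency $K$,
define unit vectors $\mathbf n_j\in\R^3$ and a $2\times9$ matrix $h$ by
\[
\mathbf n_j(y)=\Big(\cos(Kk_j\cdot y),\ \frac y{|y|}\sin(Kk_j\cdot y)\Big),\qquad
h=\delta_1\chi_0\,\big(Jk_1\mathbf n_1^\top,\ Jk_2\mathbf n_2^\top,\
Jk_3\mathbf n_3^\top\big).
\]
The function $h$ is even, and $hh^\top=\frac32\delta_1^2\chi_0^2I$ does not depend
on $K$. On $[0,r_0^2]\times B_{r_0}$, $Dw$ is an affine function of $\hat u$. Lemma
\ref{spiral}(c) therefore gives a smooth $\sigma^\flat$, with
$|\sigma^\flat|\le4\delta_1$, such that $\sigma^\flat(\hat u(s,z))=h(z/\sqrt s)$
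there. Fix $\delta_1$ small, independently of $K$, and apply Lemma \ref{noise}.

Put $\Sigma(s,y)=\sigma(\hat u(s,\sqrt s\,y))$. By Lemma \ref{spiral}(a), it is
Lipschitz in $y$, uniformly in $s$. For $y\ne y'$ let
$\mathbf e=(y-y')/|y-y'|$, $\Delta\Sigma=\Sigma(s,y)-\Sigma(s,y')$ and
\[
\mathfrak d(s,y,y')=\frac{|\Delta\Sigma|^2-2|\Delta\Sigma^\top\mathbf e|^2}{2|y-y'|^2}.
\]
We claim that there are $C_0$, independent of $K$, and $\epsilon_0,s_1>0$,
depending on $K$, such that
\begin{equation}\label{stretch}
\mathfrak d\ge\tfrac38\delta_1^2K^2\chi_0(y)^2-C_0
\qquad\text{for }|y-y'|\le\epsilon_0,\ s\le s_1 .
\end{equation}

If $\sqrt s\,|y|\ge r_0/2$ and $s_1$ is small, then $\chi_0(y)=0$ and
$|\mathfrak d|\le C_Ks\le1$. Otherwise both points lie in the region where
$\chi=1$. The quantity $\mathfrak d$ is additive over the columns of $\Sigma$. Each
block of $\sigma^{\rm c}$ contributes zero, because a difference of two multiples
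of planar rotations is again such a multiple. The blocks $\epsilon e_1u^\top$ and
$\sigma^0$ do not depend on $K$ in this region, and contribute $O(1)$. Let
$\alpha_j$ be the angle between $k_j$ and $\mathbf e$. As $|y-y'|\to0$, the
contribution of $h$ approaches, uniformly,
\[
\frac{\delta_1^2}2\sum_j|\partial_{\mathbf e}(\chi_0\mathbf n_j)|^2\cos2\alpha_j
=\frac{\delta_1^2}2K^2\chi_0^2\sum_j\cos^2\alpha_j\cos2\alpha_j+O(1).
\]
There is no term of order $K$, since $\mathbf n_j$ and $y/|y|$ are orthogonal to
their own derivatives. The last sum equals $3/4$. This proves \eqref{stretch}.

Put $\phi_1=4(C_0+2)\phi_0$. By \eqref{phi0} and \eqref{stretch}, we can fix $K$ so
large that, for $|y-y'|\le\epsilon_0$ and $s\le s_1$,
\begin{equation}\label{lyap}
\tfrac12\Sigma\Sigma^\top:D^2\phi_1(y)-\tfrac12y\cdot D\phi_1(y)+\tfrac12
-\mathfrak d(s,y,y')\le-1 .
\end{equation}

\emph{Step 2: two solutions with the same future noise.} Suppose that an
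equilibrium control exists for $x_0=0$. Apply Proposition \ref{uniq} for every
$S>0$. The state $X$ is adapted to $W$ and satisfies
\[
dX_s=\sigma(\hat u(s,X_s))\,dW_s,\qquad X_0=0 .
\]
For $0<s_0<s_1$, form $W'$ by replacing the path of $W$ on $[0,s_0]$ with an
independent copy and keeping all later increments. Let $X'$ be the same functional
of $W'$ as $X$ is of $W$. Let $\mathcal G_{s_0}$ be generated by the increments of
$W$ after $s_0$. These $\sigma$-fields increase to $\mathcal F_1$, up to null sets,
as $s_0\downarrow0$. Hence
\begin{equation}\label{close}
\E|X_{s_1}-X'_{s_1}|^2
=2\,\E\big|X_{s_1}-\E[X_{s_1}|\mathcal G_{s_0}]\big|^2\longrightarrow0 .
\end{equation}

\emph{Step 3: the two solutions stay apart.} Put $Y=X/\sqrt s$ and $Y'=X'/\sqrt s$,
and use the time $\lambda=\log s$. After $s_0$, both processes solve
$dY=-\frac12Y\,d\lambda+\Sigma\,d\tilde W$ with the same Brownian motion $\tilde W$.
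Also $\E|Y|^2\le C$. At time $s_0$ they are independent. Their densities at that
time are bounded uniformly in $s_0$, by the Gaussian bound on $[s_0/2,s_0]$ and
scaling.

The process $\log|Y-Y'|$ has drift $\mathfrak d-\frac12$. So
$\phi_1(Y)-\log|Y-Y'|$ has bounded drift and diffusion coefficients. By
\eqref{lyap}, its drift is at most $-1$ when $|Y-Y'|\le\epsilon_0$. For a small
$\varepsilon\in(0,1)$, independent of $s_0$, set
\[
\mathcal V=e^{\varepsilon\phi_1(Y)}\,|Y-Y'|^{-\varepsilon}.
\]
When $|Y-Y'|\le\epsilon_0$, the drift of $\mathcal V$ is at most
$-\varepsilon\mathcal V/2$. Otherwise $\mathcal V$ and its drift are at most
$C(1+|Y|)$. Therefore
\[
\frac d{d\lambda}\E\mathcal V\le-\frac\varepsilon2\,\E\mathcal V+C .
\]
Independence and the density bound give $\E\mathcal V\le C$ at time $s_0$. Since
$\phi_1$ is bounded below, we obtain $\E|X_{s_1}-X'_{s_1}|^{-\varepsilon}\le C$,
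uniformly in $s_0$. This contradicts \eqref{close} and completes the proof of
Theorem \ref{neg}.\qed

\begin{remark}
Both problems have a smooth closed-loop equilibrium. Under the strategy
$(\arg\min f_0,\eta(x))$ the running cost is constant, whatever the initial time.
The resulting cost does not depend on $x$, and the strategy minimizes
$f(s,s,x,\cdot)$. So it solves the equilibrium HJB equation of \cite{Yong,LMW}.
That equation involves $\sigma$ only through $a$ and does not see $\Theta$.
\end{remark}

\section{Two applications}\label{s7}

\subsection{A portfolio problem}

Consider an insurer whose discounted wealth satisfies
\[
dX^1_s=u_s\,b(s,Y_s)\,ds+u_s\,\varsigma(s,Y_s)\,dW^1_s
+\int_Ec(s,Y_s,e)\,\tilde N(ds,de).
\]
The position $u$ lies in $U=[\underline u,\overline u]\subset(0,\infty)$. The factor
$Y$ is an uncontrolled, uniformly elliptic diffusion of any dimension. It is driven
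by the other components of $W$, and its coefficients depend only on $(s,Y)$. The
functions $b$ and $\varsigma$ are bounded below by a positive constant. The cost is
\[
\E_t[F(t,X^1_T)]+G\big(t,X^1_t,\E_t[X^1_T]\big).
\]
Assume (H1), that $F(t,\cdot)$ is convex, and that $\sup F_x+\sup G_{\bar x}<0$. The
last condition says that more wealth is strictly preferred.

Conditions (H2) and (S1) hold, and so does (H4), by Remark \ref{Lambda}. For every
strategy, \eqref{diag} gives $q_1=1$ and $p^t_1\le\sup F_x$. So $\bar p_1$ is
negative and bounded away from zero. Hence
\[
\Phi/u=\varsigma^2\bar M_{11}+b\,\bar p_1/u
\]
is strongly increasing in $u$, and (H3) holds in the form required by Remark
\ref{range}. On every horizon there is therefore exactly one open-loop equilibrium.
Its strategy is $\Pi_U(-b\bar p_1/(\varsigma^2\bar M_{11}))$ where
$\bar M_{11}>0$, and $\overline u$ elsewhere.

\subsection{Two controlled volatilities}

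Let $W^0,W^1,W^2$ be independent, and let
\[
dX^i_s=u^i_s\,ds+\varsigma^i_s\,dW^i_s+\beta_i\,dW^0_s,\qquad
(u^i,\varsigma^i)\in[-1,1]\times[1,2],\quad i=1,2,
\]
with constants $\beta_i$. Take $G=0$ and
\[
f=f_1(t,s,x)+\lambda(t,s)\sum_i\big\{(u^i)^2+(\varsigma^i)^4\big\}.
\]
Here $\lambda$ is any smooth positive discount function, and $f_1,F$ satisfy (H1)
and are convex in $x$. They may couple the two coordinates.

The volatility is flat, since $\sigma_{\varsigma^1}\sigma_{\varsigma^2}^\top=0$. The
first-order condition splits into scalar conditions for $p_i+2\lambda u^i$ and
$\varsigma^i(M_{ii}+4\lambda(\varsigma^i)^2)$. This gives (H3), and (H4) holds with
$\Lambda=0$. By Theorem \ref{main} in the case (S2), there is exactly one open-loop
equilibrium on every horizon.

\section{Conclusion and future work}

Under (H1)--(H4), Alia's system has a unique global classical solution in the cases
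(S1) and (S2), and this solution describes every open-loop equilibrium. Smoothness,
ellipticity and a well-posed first-order condition do not suffice in general. Already
in the plane, a volatility that is not flat can destroy both the classical solution
and the equilibrium. The following questions remain open.

\begin{description}
\item[(i)] Our results do not decide the case of three flat rows, or of two flat
rows with $G\ne0$.
\item[(ii)] We have not treated controlled jump amplitudes, degenerate volatility,
unbounded controls or costs of quadratic growth.
\item[(iii)] Theorem \ref{neg} excludes an equilibrium for one initial state. We do
not know whether this can happen on a set of initial states of positive measure, or
under (H4).
\end{description}

\end{document}
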